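# Multi-armed Bandit with Additional Observations and Unknown Structure: One Algorithm for Every Convex Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-armed bandits in which the decision maker observes $M\ge2$ arms of her choice in every round, including the arm she plays. Such observations can be far more valuable when the rewards of different arms are related. We prove that, over long horizons, the relation need not be known. For each tolerance $\varepsilon$ we give a single algorithm, EXP-LD, with regret at most
$$O(\log N)\,r_T+\varepsilon\sqrt T+(N/\varepsilon)^{O(M)}$$
against every non-oblivious adversary confined to any convex class of joint reward laws. Here $r_T$ is the minimax regret of a learner who faces i.i.d. rewards and is told that their law is within Prokhorov distance $\varepsilon$ of a given law, the hardest one in the class. For $M\ge4$, $N$ large and $\varepsilon\le N^{-2}$, the factor cannot be reduced below order $\sqrt{\log N}$, and an additive term $(N/\varepsilon)^{\Omega(M)}$ is necessary. As applications, one additional observation suffices to exploit an unknown metric or an unknown graph on the arms.

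## 1 INTRODUCTION

In the multi-armed bandit (MAB) problem with additional observations, the decision maker plays one of $N$ arms and sees the rewards of $M$ of them. Yun, Proutiere, Ahn, Shin and Yi [16] asked how much the additional observations are worth and how they should be spent. For stochastic Bernoulli rewards they gave an answer tailored to the means of the arms. For adversarial rewards they gave a worst-case answer: their algorithm H-INF attains the optimal order $\sqrt{NT/M}+\sqrt{T\log N}$.

Neither answer uses the fact that the $M$ rewards belong to the *same round*. In the applications of [16] this matters. Packets sent at different rates meet the same channel, and several advertisements are judged by the same visitor. Simultaneous observations reveal how the arms move together, and can reduce the regret by much more than a factor $\sqrt M$.

Such gains have been established one structure at a time, usually with the structure given in advance. This paper asks whether one algorithm can obtain all of them, for arbitrary dependence between the arms and against an adversary. The answer is yes, up to a logarithmic factor and lower-order terms, for every gain that survives a small perturbation of the rewards.

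### 1.1 Contributions

For stochastic rewards, we define a complexity $\Psi_\varepsilon(P)$ for every joint reward law $P$, through an optimal design problem over sets of $M$ arms. A learner who knows that the law is within $\varepsilon$ of $P$ still has worst-case regret $\Omega(\sqrt{T\Psi_\varepsilon(P)})$ once $T\ge(N/\varepsilon)^{O(M)}$ (Theorem 3.1).

For adversarial rewards, we design EXP-LD (EXPonential weights with Learned Designs), whose only inputs are $N$, $M$ and $\varepsilon$. It matches this bound on every convex class simultaneously, up to a factor $O(\log N)$ and the additive terms $\varepsilon\sqrt T+(N/\varepsilon)^{O(M)}$ (Theorem 4.2). The algorithm learns online which arms to observe together and how to turn their rewards into unbiased estimates, which may be nonlinear. Two further ideas are needed:

- A water-filling argument makes the optimal design compatible with the distribution of the played arm.
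- A small tilt of that distribution pays for the variance whenever the leading arms are not currently tied.

Theorem 4.1 shows that a logarithmic factor, a burn-in term and a positive tolerance are all necessary in general. We do not close the gap between $\sqrt{\log N}$ and $\log N$. Our guarantee concerns the $\sqrt T$ scale, and its burn-in is polynomial in $N$ only for fixed $M$. On unstructured rewards, the bound of H-INF is better than ours by a logarithmic factor.

### 1.2 Related Work

The worst-case problem was studied by Seldin et al. [12] and settled up to constants in [16]. With $M=1$, even rewards that are nearly equal across arms do not help [8]. Thune and Seldin [15] showed that one additional observation allows adaptation to such a small range. Cesa-Bianchi and Shamir [6] considered rewards that are smooth on a graph; their erratum leaves open whether a Laplacian-based upper bound holds in a similar bandit setting. Eldowa et al. [7] exploit a known similarity tree with two or more observations per round. Saad et al. [11] adapt to unknown covariances in stochastic best-arm identification.

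Unknown convex classes were studied under full information by Bilodeau et al. [4], whose bounds are optimal in terms of two summary parameters of the class. Exploration by optimisation [10] handles general partial feedback when the game is known.

**Table 1.** Regret guarantees for structured adversarial rewards.

| Work | Structure | Given to the learner? | Observations |
|---|---|---|---|
| [12, 16] | none | – | any $M$ |
| [15] | small range | no | $M=2$ |
| [7] | tree | yes | $M\ge2$, all of them played |
| [4] | convex class, through two parameters | no | $M=N$ |
| this paper | every convex class | no | any $M\ge2$ |

We borrow several tools. The variance functional (2) appears in estimation from incomplete data [3]. Minimizing the largest variance of a difference is a standard design criterion [14]. Optimizing the sampling rule jointly with the estimator comes from [10], and learning a sampling rule online to reduce variance appears in [5].

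### 1.3 Organization

Section 2 defines the model and the benchmark. Section 3 proves the stochastic lower bound, and Section 4 presents the algorithm and its analysis. Section 5 gives applications, and Section 6 lists open questions.

## 2 PROBLEM FORMULATION

Let $2\le M\le N$, and let $\mathcal S$ be the family of $M$-subsets of $\mathcal N=\{1,\dots,N\}$. In round $t$, the decision maker selects $O_t\in\mathcal S$ and plays $A_t\in O_t$. She then sees the coordinates in $O_t$ of the reward vector $X(t)\in[0,1]^N$. As for H-INF, observations have no cost and are not saved for later rounds. As in [16], the regret is
$$R(T)=\max_{a\in\mathcal N}\mathbb E\sum_{t=1}^T\big(X_a(t)-X_{A_t}(t)\big).$$

- **Stochastic rewards:** The vectors $X(t)$ are i.i.d. with law $P$. The arms may be arbitrarily dependent.
- **Adversarial rewards:** Let $\mathcal P$ be a convex set of laws on $[0,1]^N$. A *$\mathcal P$-adversary* picks $P_t\in\mathcal P$ as a function of the entire past. Given the past, $X(t)$ has law $P_t$ and is independent of $(A_t,O_t)$.

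For example, $\mathcal P$ may consist of all laws on an arbitrary set of reward vectors. That set need not be convex.

Let $\mathrm{Ball}(P,\varepsilon)$ be the Prokhorov ball, that is, the set of laws $Q$ admitting a coupling $X\sim P$, $X'\sim Q$ with $\Pr(\|X-X'\|_\infty>\varepsilon)\le\varepsilon$. Our benchmark is the *informed regret*
$$r_T(P,\varepsilon)=\inf_{\text{algorithm}}\ \sup_{Q\in\mathrm{Ball}(P,\varepsilon)}R_Q(T),\qquad r_T(\mathcal P,\varepsilon)=\sup_{P\in\mathcal P}r_T(P,\varepsilon),\tag{1}$$
where $R_Q$ is the regret under i.i.d. rewards with law $Q$. The algorithm in (1) may depend on $P$, $\varepsilon$ and $T$. In particular, $r_T(\mathcal P,\varepsilon)$ is at most the adversarial minimax regret of a learner who knows $\mathcal P$ and must tolerate perturbations of size $\varepsilon$.

Throughout, $\varepsilon\in(0,1/2]$. A quantity is *polynomial* if it is at most $(N/\varepsilon)^{cM}$ for an absolute constant $c$. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

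## 3 STOCHASTIC REWARDS

### 3.1 Regret Lower Bound

Put $\rho=\varepsilon/4$. Let $\mathcal G$ be the grid of $K=\lceil1/\varepsilon\rceil+1$ equally spaced points from $0$ to $1$, and let $U$ be the uniform law on $\mathcal G^N$. Write $P^\circ$ for the law obtained from $P$ by rounding each coordinate to a neighboring grid point, independently and without bias.

Let $Q$ be a law with full support on $\mathcal G^N$, let $\pi=(\pi_S)_{S\in\mathcal S}$ be nonnegative weights, and let $\phi:\mathcal G^N\to\mathbb R$. Define
$$\sigma^2_Q(\phi;\pi)=\min\Big\{\sum_S\frac{\mathbb E_Q[g_S(x_S)^2]}{\pi_S}\ :\ \sum_Sg_S(x_S)=\phi(x)\ \text{ for all }x\in\mathcal G^N\Big\}.\tag{2}$$
The sums run over sets with $\pi_S>0$, and the value is $+\infty$ if the constraint is infeasible. When $\pi$ is a distribution, (2) is the least second moment of an unbiased estimate of $\phi(x)$ from one set $S\sim\pi$. We use three consequences of the Cauchy–Schwarz inequality.

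**(V1)** We have $\sigma_Q^2(\lambda\phi;\alpha\pi)=\lambda^2\sigma_Q^2(\phi;\pi)/\alpha$ and $\sigma_Q^2(\sum_l\phi_l;\sum_l\pi^l)\le\sum_l\sigma_Q^2(\phi_l;\pi^l)$. Hence $\sigma_Q^2$ is convex in $\phi$ and nonincreasing in $\pi$.

**(V2)** If $\pi$ is a distribution, then $\sigma_Q^2(\phi;\pi)\ge\mathbb E_Q\phi^2$. If $\phi$ depends only on $x_R$, then $\sigma_Q^2(\phi;\pi)\le\mathbb E_Q\phi^2/\sum_{S\supseteq R}\pi_S$.

**(V3)** Let $u_i$ be uniform on the sets containing arm $i$, and let $\beta=(N-1)/(M-1)$. For a distribution $p$ on arms, the *uniform design* is
$$\pi^p=\sum_ip_iu_i,\qquad g_{a,S}(x_S)=\beta\,\mathbb 1\{a\in S\}\sum_ip_iu_i(S)(x_a-x_i).$$
Since $\sum_{S\ni a}u_i(S)=1/\beta$ for $i\ne a$, it satisfies $|g_{a,S}|\le1$ and
$$\sum_Sg_{a,S}=x_a-\langle p,x\rangle,\qquad\sum_S\frac{g_{a,S}^2}{\pi^p_S}\le\beta\sum_ip_i(x_a-x_i)^2.$$

For a nonempty set of arms $\mathcal A$, let $\mathcal S_{\mathcal A}$ be the family of sets in $\mathcal S$ that meet $\mathcal A$. These are the sets that can be observed while playing in $\mathcal A$. Define
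$$\psi(\mathcal A,Q)=\inf_{\pi}\max_{a,b\in\mathcal A}\sigma^2_Q(x_a-x_b;\pi),$$
where $\pi$ ranges over distributions on $\mathcal S_{\mathcal A}$. By (V1) and (V3), $\psi\le4\beta\le4N$.

We call $(\mathcal A,Q)$ *critical for $P$* if $Q\ge(1-2\rho)P^\circ+\rho U$ pointwise and every arm of $\mathcal A$ has the maximal mean under $Q$. Passing to a nonempty subset of $\mathcal A$ preserves criticality. Finally, set
$$\Psi_\varepsilon(P)=\sup_{(\mathcal A,Q)\text{ critical for }P}\psi(\mathcal A,Q),\qquad\Psi_\varepsilon(\mathcal P)=\sup_{P\in\mathcal P}\Psi_\varepsilon(P).$$

**Theorem 3.1.** *There is an absolute constant $c$ such that, for every law $P$ and every $T\ge(N/\varepsilon)^{cM}$,*
$$r_T(P,\varepsilon)\ge\tfrac1{32}\sqrt{T\,\Psi_\varepsilon(P)}.$$

The intuition is that a good algorithm plays almost only tied arms, so its observations form a design on $\mathcal S_{\mathcal A}$. Some difference between two tied arms is poorly measured by this design, and we perturb the law in that direction.

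### 3.2 Proof of Theorem 3.1

Fix a critical pair $(\mathcal A,Q)$ with $\psi=\psi(\mathcal A,Q)>0$, and an algorithm with regret at most $r$ on all of $\mathrm{Ball}(P,\varepsilon)$. We show that $r\ge\sqrt{T\psi}/32$. Since $\psi\le4N$, we may assume $r\le\sqrt{NT}$.

**The reference law.** Let $Q_0$ be the mixture of $Q$, with weight $1-\rho$, and the point mass at the indicator vector of $\mathcal A$. Every law that dominates $(1-3\rho)P^\circ$ lies in the ball, and $Q_0$ is such a law.

Let $n_S$ be the expected number of rounds with $O_t=S$ under $Q_0$. Arms outside $\mathcal A$ have gap at least $\rho$ under $Q_0$, so
$$\sum_{S\notin\mathcal S_{\mathcal A}}n_S\le r/\rho.\tag{3}$$
Choose a distribution $\pi$ on $\mathcal S_{\mathcal A}$ with $\pi_S\ge\frac{n_S}{2T}+\frac1{2|\mathcal S|}$. There are $a,b\in\mathcal A$ with $\psi\le\sigma^2:=\sigma_Q^2(x_a-x_b;\pi)<\infty$.

**The perturbation.** For a signed measure $\nu$ on $\mathcal G^N$ with marginals $\nu_S$, write $I_S(\nu)=\sum_y\nu_S(y)^2/Q_S(y)$. The Lagrange conditions for (2) give a signed measure $\nu$ such that the minimizer is $g_S=\pi_S\nu_S/Q_S$.

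Integrating $\sum_Sg_S=x_a-x_b$ against $Q$ shows that $\nu$ has total mass zero, because $a$ and $b$ are tied. Integrating it against $\nu$ gives $\nu(x_a-x_b)=\sum_S\pi_SI_S(\nu)=\sigma^2$. After dividing $\nu$ by $\sigma$,
$$\nu(x_a-x_b)=\sigma,\qquad\sum_{S\in\mathcal S_{\mathcal A}}\pi_SI_S(\nu)=1.\tag{4}$$

We next make $\nu$ bounded. For $S\in\mathcal S_{\mathcal A}$ we have $\|\nu_S\|_1\le I_S(\nu)^{1/2}\le(2|\mathcal S|)^{1/2}$. Take the Hoeffding decomposition of the density $h=\nu/U$:
$$h=\sum_{R\subseteq\mathcal N}h_R,\qquad h_R=\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,\mathbb E_U[h\mid x_{R'}].$$
Discard every $h_R$ for which $R$ is contained in no set of $\mathcal S_{\mathcal A}$. Since $\mathbb E_U[h\mid x_S]=\sum_{R\subseteq S}h_R$, the marginals on $\mathcal S_{\mathcal A}$ do not change. Thus the total mass remains zero and (4) still holds.

Each conditional expectation in a retained term is bounded by $K^M(2|\mathcal S|)^{1/2}$ in absolute value. The new measure therefore satisfies $|\nu|\le HU$, where $H=(2K(N+1))^M(2|\mathcal S|)^{1/2}$ is polynomial. As $Q\ge\rho U$, it also satisfies $I_S(\nu)\le H^2/\rho$ for every $S\in\mathcal S$.

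**Change of measure.** Put $\delta=1/(7\sqrt T)$ and $Q_\pm=Q_0\pm(1-\rho)\delta\nu$. For $T$ above a polynomial threshold,
$$\delta H\le\rho/2\qquad\text{and}\qquad H^2\sqrt{NT}/\rho^2\le T.$$
Then $Q_\pm$ are probability laws that dominate both $(1-3\rho)P^\circ$ and $(1-\rho)Q/2$. In particular they lie in the ball. Bounding KL divergence by $\chi^2$ divergence gives $KL(Q_{0,S}\|Q_{\pm,S})\le2\delta^2I_S(\nu)$.

Let $\mathbb P_0,\mathbb P_\pm$ be the laws of the observed history. By the chain rule, (3) and (4),
$$KL(\mathbb P_0\|\mathbb P_\pm)\le2\delta^2\sum_Sn_SI_S(\nu)\le2\delta^2\Big(2T+\frac{H^2r}{\rho^2}\Big)\le\frac6{49}.$$
By Pinsker's inequality and the triangle inequality, $\mathbb P_+$ and $\mathbb P_-$ are within total variation $1/2$.

Compare any arm $i$ with $a$ under $Q_+$ and with $b$ under $Q_-$. Since $a$ and $b$ are optimal under $Q_0$, the two gaps of $i$ sum to at least $(1-\rho)\delta\sigma\ge\frac78\delta\sigma$. Integrating against $\min(\mathbb P_+,\mathbb P_-)$ yields
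$$2r\ge\tfrac12\cdot\tfrac78\,\delta\sigma T\ge\sqrt{T\psi}/16.\qquad\blacksquare$$

## 4 ADVERSARIAL REWARDS

We now turn to a decision maker who faces a $\mathcal P$-adversary and knows nothing about $\mathcal P$. We first describe what she cannot achieve, and then give the algorithm.

### 4.1 Regret Lower Bound

**Theorem 4.1.**

*i) Let $N=2^m$, $M\ge4$, $\varepsilon\le N^{-2}$, and let $T$ be a multiple of $m$. For every algorithm there are a convex class $\mathcal P$ with $r_T(\mathcal P,\varepsilon)=O(\sqrt T)$ and a $\mathcal P$-adversary forcing $R(T)\ge\sqrt{T\log_2N}/16$.*

*ii) Let $4\le M\le N/2$ and $\varepsilon\le N^{-2}$. There is a horizon $T=(N/\varepsilon)^{\Theta(M)}$ such that, for every algorithm, some law $P$ has $r_T(P,\varepsilon)=O(\sqrt{T\log N})$ and $R_P(T)\ge\sqrt{NT/M}/64-1$.*

*iii) Let $M\le N/2$ and $T\ge N/M$. There are convex classes $\mathcal P_1,\dots,\mathcal P_N$, each admitting an algorithm with regret $O(\sqrt{T\log N})$ against all its adversaries, such that every algorithm has regret at least $\sqrt{NT/M}/64$ on one of them.*

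The proof is in Appendix A. Part i) shows that a factor $\sqrt{\log N}$ must be lost. Part ii) shows that a bound with factor $O(\log N)$ needs an additive term $(N/\varepsilon)^{\Omega(M)}$ once $N/M$ exceeds a large multiple of $\log^3N$. Part iii) explains the tolerance in (1): no single algorithm can compete with learners who may rely on their class being exact.

### 4.2 EXP-LD Algorithm

The parameters are
$$\xi=\frac{\varepsilon^2}{27N},\qquad\theta=\frac{\xi}{8N^3},\qquad\Lambda=\frac{16N}\rho,\qquad B=\sqrt{\frac{2NK^M}{\rho}},$$
$$n=\lceil G^4/\xi^2\rceil,\qquad D=16N(nG+\Lambda/\theta)^2,$$
where $G$ is a polynomial bound specified in Section 4.3. All of them are polynomial.

For a distribution $p$ with support $\mathcal A$, a *design* is a triple $d=(\kappa,g,z)$ with the following components.

- A *sampling rule*: for each $i\in\mathcal A$, a distribution $\kappa_i\ge u_i/2$ on the sets containing $i$. We write $\pi=\sum_ip_i\kappa_i$.
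- An *estimator*: functions $g_{a,S}:\mathcal G^S\to[-B,B]$, for $a\in\mathcal A$ and $S\in\mathcal S_{\mathcal A}$, with $\sum_Sg_{a,S}(x_S)=x_a-\langle p,x\rangle$ for all $x\in\mathcal G^N$.
- A *tilt*: a vector $z\in\mathrm{conv}\{e_b-e_a:a\in\mathcal A,\ b\in\mathcal N\}$.

The designs form a compact polytope $\mathcal D(p)$, which is nonempty by (V3). The *cost* of a design is
$$f(d,x)=16\sum_{S}c_S(d,x)-\Lambda\langle z,x\rangle,\qquad c_S(d,x)=\sum_{a\in\mathcal A}p_a\frac{g_{a,S}(x_S)^2}{\pi_S},$$
with $g_{a,S}=c_S=0$ for $S\notin\mathcal S_{\mathcal A}$. It is convex in $d$, because $(g,\pi)\mapsto g^2/\pi$ is jointly convex.

---

**EXP-LD Algorithm**

Set $C_0=Z_0=0$. **For** each block $j=1,2,\dots$ of $n$ rounds:

**Step 1: Select the leading arms.** Set $\eta_j=\sqrt{\log N/(D+Z_{j-1})}$. Throughout the block, let $w_t(a)\propto\exp(\eta_j\sum_{s<t}Y_s(a))$. Let $\bar w$ be $w_t$ in the first round of the block, let $\mathcal A=\{a:\bar w(a)\ge\theta\}$, and let $p$ be $\bar w$ conditioned on $\mathcal A$. Start from any design in $\mathcal D(p)$.

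In each round $t$ of the block, with current design $d_t=(\kappa^t,g^t,z_t)$, perform Steps 2–4.

**Step 2: Play and observe.** Draw $A_t$ from $q_t=w_t+\eta_j\Lambda z_t$. Draw $O_t$ from $\kappa^t_{A_t}$ if $A_t\in\mathcal A$, and from $u_{A_t}$ otherwise. Let $\omega_t(S)$ be the resulting probability that $O_t=S$. Round the observed rewards to $\mathcal G$, independently and without bias, obtaining $x_t(a)$ for $a\in O_t$.

**Step 3: Estimate.** Set $\hat x_t(a)=x_t(a)\mathbb 1\{a\in O_t\}/\sum_{S\ni a}\omega_t(S)$ and
$$Y_t(a)=\begin{cases}g^t_{a,O_t}(x_t)/\omega_t(O_t)&\text{if }a\in\mathcal A,\\ \hat x_t(a)-\langle p,\hat x_t\rangle&\text{otherwise.}\end{cases}$$

**Step 4: Improve the design.** Let $\hat f_t(d)=16\,c_{O_t}(d,x_t)/\omega_t(O_t)-\Lambda\langle z,\hat x_t\rangle$. Let $d_{t+1}$ be the Euclidean projection of $d_t-\nabla\hat f_t(d_t)/\sqrt n$ onto $\mathcal D(p)$.

**Step 5: Close the block.** With $v_t=\sum_aw_t(a)Y_t(a)^2-\Lambda\langle z_t,\hat x_t\rangle$, set $C_j=\sum_{t\le jn}v_t$ and $Z_j=\max(Z_{j-1},C_j)$.

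---

A sum of functions of at most $M$ coordinates is determined by its values at points with at most $M$ nonzero coordinates. Hence $\mathcal D(p)$ has a description of polynomial size, and Step 4 is a convex quadratic program of polynomial size.

The following is our main result.

**Theorem 4.2.** *Let $2\le M\le N$ and $\varepsilon\in(0,1/2]$. For every convex class $\mathcal P$, every $\mathcal P$-adversary and every $T\ge1$, the regret of EXP-LD satisfies*
$$R(T)\le60\log N\sqrt{T\,\Psi_\varepsilon(\mathcal P)}+\varepsilon\sqrt T+(N/\varepsilon)^{O(M)},\tag{5}$$
*and consequently*
$$R(T)\le1920\log N\cdot r_T(\mathcal P,\varepsilon)+\varepsilon\sqrt T+(N/\varepsilon)^{O(M)}.\tag{6}$$

The reason the structure can be learned so cheaply is that every design is unbiased on the whole grid. A poor design only increases the variance, and variance enters the regret multiplied by the learning rate. The weights also move slowly, so the design can be relearned from scratch in every block.

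The guarantee is itself robust. The $\varepsilon$-neighborhood of a convex class is convex, so (6) also holds for adversaries in that neighborhood, with $r_T(\mathcal P,2\varepsilon)$ on the right.

The parameter $\varepsilon$ can be removed asymptotically. Restart EXP-LD at each round $2^k$ with $\varepsilon_k=1/(k+2)$. Whenever $\varepsilon_k\le\varepsilon$, Theorem 3.1 gives $\Psi_{\varepsilon_k}(\mathcal P)^{1/2}\le32\liminf_Tr_T(\mathcal P,\varepsilon)/\sqrt T$. Summing (5) over the epochs shows that this one algorithm satisfies, for every convex $\mathcal P$ and every $\mathcal P$-adversary,
$$\limsup_{T\to\infty}\frac{R(T)}{\sqrt T}\le O(\log N)\,\inf_{\varepsilon>0}\,\liminf_{T\to\infty}\frac{r_T(\mathcal P,\varepsilon)}{\sqrt T}.$$

### 4.3 Proof of Theorem 4.2

Write $L=1+\log(4N)$. The definition of $\psi$ allows any arm of $\mathcal A$ to be played at any rate, whereas exponential weights prescribes the rates. The first lemma reconciles the two.

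**Lemma 4.3 (water-filling).** *Let $(\mathcal A,Q)$ be critical for $P$, and let $p$ have support $\mathcal A$. Then some $d\in\mathcal D(p)$ with $z=0$ satisfies $\mathbb E_Q\sum_Sc_S(d,x)\le4L\,\Psi_\varepsilon(P)$.*

*Proof.* Fix $\Psi'>\Psi_\varepsilon(P)$, and give each arm $i$ a capacity $p_i$. While the set $\mathcal A'$ of arms with positive remaining capacity is nonempty, run the following phase.

1. Since $(\mathcal A',Q)$ is critical, choose a distribution $\pi'$ on $\mathcal S_{\mathcal A'}$ with $\sigma_Q^2(x_a-x_b;\pi')\le\Psi'$ for all $a,b\in\mathcal A'$.
2. Assign to each $S\in\mathcal S_{\mathcal A'}$ an owner in $S\cap\mathcal A'$.
3. Pour mass into each $S$ at rate $\pi'_S$, charging it to the owner, until some capacity is exhausted.

The total rate is $1$, so the process ends at time $1$, after at most $N$ phases. Let $p_i\tilde\kappa_i(S)$ be the mass poured into $S$ and charged to $i$. Then $\tilde\kappa_i$ is a distribution on sets containing $i$. Let $\tilde\pi=\sum_ip_i\tilde\kappa_i$, and let $\tau_a$ be the time at which arm $a$ is exhausted.

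Fix $a,b\in\mathcal A$ and put $\tau=\min(\tau_a,\tau_b)$. Both arms belong to $\mathcal A'$ in every phase before time $\tau$. Let these phases have durations $s_l$, and apply (V1) to the functions $(s_l/\tau)(x_a-x_b)$. This gives
$$\sigma_Q^2(x_a-x_b;\tilde\pi)\le\sum_ls_l\Psi'/\tau^2=\Psi'/\tau.$$
By (V2), $\mathbb E_Q(x_i-x_{i'})^2\le\Psi'$ for all $i,i'\in\mathcal A$. Thus (V3) and convexity give $\sigma_Q^2(x_a-x_b;\pi^p)\le4N\Psi'$.

Take $\kappa_i=(\tilde\kappa_i+u_i)/2$, so that $\pi=(\tilde\pi+\pi^p)/2$. With $F(s)=\min(1/s,4N)$, the last two bounds imply
$$\sigma_Q^2(x_a-x_b;\pi)\le2\Psi'\big(F(\tau_a)+F(\tau_b)\big).$$
Order the arms by exhaustion time. The $k$-th time is at least the sum of the first $k$ capacities. Since $F$ is nonincreasing, $\sum_ap_aF(\tau_a)\le\int_0^1F=L$. By convexity,
$$\sum_ap_a\,\sigma_Q^2\big(x_a-\langle p,x\rangle;\pi\big)\le\sum_{a,b}p_ap_b\,\sigma_Q^2(x_a-x_b;\pi)\le4L\Psi'.$$

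Let $g_{a,S}$ be the minimizers in (2) for the terms on the left. By (V3), each $\sigma_Q^2(x_a-\langle p,x\rangle;\pi)$ is at most $2N$. Since $\pi_S\le1$ and $Q_S\ge\rho K^{-M}$, we get $|g_{a,S}|\le B$. Hence $(\kappa,g,0)\in\mathcal D(p)$. Finally, let $\Psi'\downarrow\Psi_\varepsilon(P)$ and use compactness. ∎

The next lemma produces one design that is good against the whole class, including laws under which the leading arms are not tied.

**Lemma 4.4.** *For every $p$ there is $d^\star\in\mathcal D(p)$ such that, for all $P\in\mathcal P$,*
$$\mathbb E_{P^\circ}f(d^\star,x)\le V:=86L\,\Psi_\varepsilon(\mathcal P).$$

*Proof.* The expected cost is convex and continuous on the compact convex set $\mathcal D(p)$. It is linear on the convex finite-dimensional set $\{P^\circ:P\in\mathcal P\}$. By the minimax theorem [13], it suffices to find a design for each $P$ separately.

Let $\mu$ be the mean vector of $P$, let $b$ be an optimal arm, and let $a$ minimize $\mu_a$ over $\mathcal A$.

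If $\mu_b-\mu_a>\rho$, take the uniform design with $z=e_b-e_a$. By (V3), its expected cost is at most $16N-\Lambda\rho=0$.

Otherwise, let $W$ be a law on $\{0,1\}^N$ whose $i$-th mean is $(1-2\rho)(\mu_b-\mu_i)/\rho$ for $i\in\mathcal A$ and $0$ elsewhere. Under
$$Q=(1-2\rho)P^\circ+\rho U+\rho W,$$
all arms of $\mathcal A$ are optimal, so $(\mathcal A,Q)$ is critical for $P$. We have $c_S\ge0$ and $P^\circ\le\frac43Q$. The design of Lemma 4.3 therefore has expected cost at most $16\cdot\frac43\cdot4L\,\Psi_\varepsilon(P)\le V$. ∎

**Stability within a block.** Every conditional law of $O_t$ dominates $u_{A_t}/2$. Each arm is therefore observed with probability at least $1/(2N)$, and $0\le\hat x_t(a)\le2N$. Moreover, every design has $\pi_S\ge\theta/(2|\mathcal S|)$ on $\mathcal S_{\mathcal A}$. Writing $\pi^t=\sum_ip_i\kappa_i^t$, consider the condition
$$\omega_t(S)\ge\pi^t_S/8\qquad\text{for all }S\in\mathcal S_{\mathcal A}.\tag{7}$$
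Under (7), the quantities $|Y_t(a)|$, $|v_t|$ and $\sup_{d\in\mathcal D(p)}\|\nabla\hat f_t(d)\|_2$ are polynomial, and so is the diameter of $\mathcal D(p)$. Indeed, each is bounded by a fixed polynomial in $N$, $|\mathcal S|$, $K^M$, $B$, $\Lambda$ and $1/\theta$. We let $G=(N/\varepsilon)^{c_1M}$, with $c_1$ an absolute constant, bound all four. This choice does not involve $n$ or $D$.

We verify by induction over the rounds of a block that $q_t$ is a distribution and that (7) holds. The choice of $D$ gives $\eta_jnG\le1/4$ and $\eta_j\Lambda\le\theta/4$. If the earlier estimates in the block are bounded by $G$, then
$$\bar w(a)/2\le w_t(a)\le2\bar w(a)\qquad\text{for all }a.\tag{8}$$
For $a\in\mathcal A$ we have $\bar w(a)\le p_a\le2\bar w(a)$, and so
$$q_t(a)\ge\bar w(a)/2-\theta/4\ge\bar w(a)/4\ge p_a/8.$$
The tilt is nonnegative outside $\mathcal A$ and sums to zero. Thus $q_t$ is a distribution, and (7) follows.

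**The accumulated cost.** For the analysis, imagine that all coordinates of $X(t)$ are rounded, so that $x_t$ has law $P_t^\circ$ given the past. Conditionally on the past and on $x_t$,
$$\mathbb E\hat x_t=x_t,\qquad\mathbb EY_t(a)=x_t(a)-\langle p,x_t\rangle,\qquad\mathbb E\hat f_t(d)=f(d,x_t).\tag{9}$$
By (7) and (8), the arms of $\mathcal A$ contribute at most $16\sum_Sc_S(d_t,x_t)$ to the conditional mean of $\sum_aw_t(a)Y_t(a)^2$. The other arms contribute at most $N\cdot2\theta\cdot(2N)^2=\xi$. Hence the conditional mean of $v_t$ is at most $f(d_t,x_t)+\xi$.

Projected gradient descent with step $1/\sqrt n$, on a set of diameter at most $G$ and with gradients of norm at most $G$, has regret at most $G^2\sqrt n$ over $n$ convex losses [17]. Over one block, therefore,
$$\sum_t\big(\hat f_t(d_t)-\hat f_t(d^\star)\big)\le G^2\sqrt n\le\xi n.$$
The design $d^\star$ of Lemma 4.4 is determined at the start of the block. By (9),
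$$\mathbb E\,[\,C_j-C_{j-1}\mid\text{history before block }j\,]\le n(V+2\xi).$$

We may assume $T=Jn$, since an incomplete block adds at most $n$ to the regret. The increments of $C_j$ are bounded by $nG$ in absolute value. Applying Doob's $L^2$ inequality to the martingale part of $C_j$ gives
$$\mathbb EZ_J\le T(V+2\xi)+2G\sqrt{nT}\le T(V+3\xi)+nG^2/\xi.\tag{10}$$

**The regret.** Let $\eta(t)$ be the learning rate in round $t$. It is nonincreasing, and $\eta(t)|Y_t(a)|\le1$. The potential
$$\Phi_t(\eta)=\frac1\eta\log\Big(\frac1N\sum_b\exp\Big(\eta\sum_{s\le t}Y_s(b)\Big)\Big)$$
is nondecreasing in $\eta$. Using $e^y\le1+y+y^2$ for $y\le1$ and telescoping, we obtain the standard inequality
$$\sum_t\big(Y_t(a)-\langle w_t,Y_t\rangle\big)\le\frac{\log N}{\eta_J}+\sum_t\eta(t)\sum_bw_t(b)Y_t(b)^2$$
for every arm $a$. The expected reward in round $t$ equals $\mathbb E[\langle w_t,x_t\rangle+\eta(t)\Lambda\langle z_t,\hat x_t\rangle]$. Combining these two facts with (9),
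$$R(T)\le\mathbb E\Big[\frac{\log N}{\eta_J}+\sum_{j=1}^J\eta_j(C_j-C_{j-1})\Big].$$

After summation by parts, each $C_j$ has a nonnegative coefficient, so it may be replaced by $Z_j\ge C_j$. Since $Z_j\le Z_{j-1}+D$,
$$\sum_j\eta_j(Z_j-Z_{j-1})\le\sqrt{\log N}\sum_{j:Z_j>0}\frac{Z_j-Z_{j-1}}{\sqrt{Z_j}}\le2\sqrt{Z_J\log N}.$$
By Jensen's inequality and (10),
$$R(T)\le3\sqrt{(D+\mathbb EZ_J)\log N}\le3\sqrt{TV\log N}+3\sqrt{3\xi T\log N}+(N/\varepsilon)^{O(M)}.$$
This proves (5), because $L\le4.5\log N$ and $27\xi\log N\le\varepsilon^2$. Inequality (6) follows from Theorem 3.1 when $T$ exceeds its threshold, and from $R(T)\le T$ otherwise. ∎

## 5 APPLICATIONS

To apply Theorem 4.2, it suffices to exhibit a good design; the algorithm never needs to be told about it. Throughout this section $\varepsilon=N^{-5}$.

If $(\mathcal A,Q)$ is critical for $P$, then rounding and mixing give
$$\mathbb E_Q(x_a-x_b)^2\le\mathbb E_P(X_a-X_b)^2+\varepsilon.\tag{11}$$
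For an ordered pair $e$ of arms in $\mathcal A$, let $x_e$ be the difference of their rewards. Given a distribution $\alpha$ on such pairs, let $\pi$ put mass $\alpha_e$ on a set containing $e$. If $x_a-x_b=\sum_e\varphi_ex_e$, then (V1) and (V2) give
$$\sigma_Q^2(x_a-x_b;\pi)\le\sum_e\varphi_e^2\,\mathbb E_Q[x_e^2]/\alpha_e.\tag{12}$$

### 5.1 An Unknown Metric

**Corollary 5.1.** *Let $M=2$. Suppose there is a metric $\mathrm{dist}\le1$ on the arms such that $\mathbb E_{P_t}(X_a-X_b)^2\le\mathrm{dist}(a,b)^2$ for all $a,b,t$. Let $\mathrm{pk}(s)$ be the largest number of arms at pairwise distances greater than $s$. Then EXP-LD satisfies*
$$R(T)\le O(\log N)\sqrt T\,\Big(\int_0^1\sqrt{\mathrm{pk}(s)-1}\,ds+\frac1N\Big)+N^{O(1)}.$$

*Proof.* The constraints define a convex class. Fix a critical pair with $|\mathcal A|\ge2$. Take nested maximal $2^{-j}$-separated subsets $\{a_0\}=\mathcal A_0\subseteq\mathcal A_1\subseteq\cdots$ of $\mathcal A$. Join each of the $n_j\le\mathrm{pk}(2^{-j})-1$ arms of $\mathcal A_j\setminus\mathcal A_{j-1}$ to an arm of $\mathcal A_{j-1}$ within distance $2^{1-j}$. Put
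$$\Sigma=\sum_j2^{1-j}\sqrt{n_j}\le4\int_0^1\sqrt{\mathrm{pk}(s)-1}\,ds.$$
Give each edge of level $j$ the mass $\frac{2^{-j}}{\Sigma\sqrt{n_j}}+\frac1{2(|\mathcal A|-1)}$. The path from any arm to $a_0$ has at most one edge per level. By (11) and (12), $\sigma_Q^2(x_a-x_{a_0};\pi)\le2\Sigma^2+2N^2\varepsilon$. Hence $\psi\le8\Sigma^2+8N^2\varepsilon$, and (5) applies. ∎

For a metric with $\mathrm{pk}(s)=O(s^{-\gamma})$ and fixed $\gamma<2$, the leading term is of order $\sqrt T\log N$. Bounds of this shape were obtained in [7] when the tree is given. The algorithm of [7] has much smaller lower-order terms and also plays both observed arms.

### 5.2 An Unknown Graph

**Corollary 5.2.** *Let $M=2$. Suppose there is a connected simple graph on the arms, with Laplacian $\mathbf L$ and largest effective resistance $\mathcal R$, such that $\mathbb E_{P_t}[X^\top\mathbf LX]\le s^2$ for all $t$. Then EXP-LD satisfies*
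$$R(T)\le O(\log N)\sqrt T\,\big(s\sqrt{\mathcal R}+1/N\big)+N^{O(1)}.$$

*Proof.* Fix a critical pair with $|\mathcal A|\ge2$. The Schur complement of $\mathbf L$ onto $\mathcal A$ is the Laplacian of a network on $\mathcal A$ with the same effective resistances. Its conductances $c_e$ satisfy $\sum_ec_ex_e^2\le x^\top\mathbf Lx$ and $\sum_ec_e\le N^2$.

Take $\alpha_e\propto c_e\mathbb E_Q[x_e^2]$, and let $\varphi$ be the unit electrical flow from $a$ to $b$. By (11) and (12),
$$\sigma_Q^2(x_a-x_b;\pi)\le\Big(\sum_ec_e\mathbb E_Q[x_e^2]\Big)\sum_e\frac{\varphi_e^2}{c_e}\le(s^2+\varepsilon N^2)\,\mathcal R.$$
Since $\mathcal R\le N$, the claim follows from (5). ∎

We have $\mathcal R\le2/\lambda_2(\mathbf L)$. For a fixed graph and long horizons, Corollary 5.2 thus gives a Laplacian-based bound of the kind left open in the erratum of [6], with one additional observation in place of their anchor value.

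### 5.3 The Value of One More Observation

In the worst case, passing from $M$ to $M+1$ observations changes the minimax regret by at most a constant factor [16]. With structure, it can close almost the entire gap between bandit feedback and full information.

Let $q$ be the power of two with $N\le q<2N$, and identify $\mathbb F_q$ with $q$ equally spaced points from $0$ to $1$. Let $P^{\rm RS}$ be the law of the values, at $N$ distinct points, of a uniformly random polynomial of degree less than $M$. We call these vectors *codewords*. Any $M$ coordinates are independent and uniform, and they determine all the others.

**Corollary 5.3.** *Let $2\le M\le N/2$. With $M$ observations per round, $r_T(P^{\rm RS},\varepsilon)\ge\sqrt{NT/M}/64$ for all $T\ge N/\varepsilon^2$. With $M+1$ observations, EXP-LD has regret $O(\sqrt T\log N)+N^{O(M)}$ against every $\mathrm{Ball}(P^{\rm RS},\varepsilon)$-adversary.*

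*Proof.* The lower bound is proved at the end of Appendix A. For the upper bound, fix a set $\mathcal B$ of $M$ arms. Let $h_a(x_{\mathcal B})$ be coordinate $a$ of the codeword determined by the field elements nearest to $x_{\mathcal B}$.

Let $(\mathcal A,Q)$ be critical for a law in the ball. With $Q$-probability at least $1-3\varepsilon/2$, the vector $x$ is within $2\varepsilon$ of a codeword, which is then decoded correctly. Hence $\mathbb E_Q(x_a-h_a)^2\le2\varepsilon$.

Draw $a$ uniformly from $\mathcal A$ and observe a set containing $\mathcal B\cup\{a\}$. Apply (V1) and (V2) to
$$x_a-x_b=(h_a-h_b)+(x_a-h_a)-(x_b-h_b).$$
This gives $\psi\le3(1+4N\varepsilon)\le4$. ∎

The arms are uncorrelated under $P^{\rm RS}$, so this structure is invisible in the covariance matrix.

## 6 CONCLUSION

With at least one additional observation per round, a single algorithm competes with a learner who knows the reward law up to a tolerance $\varepsilon$. It does so on every convex class and against non-oblivious adversaries, at the price of a factor $O(\log N)$ and the additive terms $\varepsilon\sqrt T+(N/\varepsilon)^{O(M)}$. It remains open whether the right factor is $\sqrt{\log N}$ or $\log N$, which classes admit a much shorter burn-in, and what happens when observations can be saved or must be paid for.

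## APPENDIX A: PROOF OF THEOREM 4.1

We need one upper bound for informed learners and one standard lower bound.

**Lemma A.1.** *Let $\varepsilon\le N^{-2}$, let $\mathcal B$ be a set of at most $M-2$ arms, and let $\mathcal C$ contain an optimal arm of every $Q\in\mathrm{Ball}(P,\varepsilon)$. Suppose there are functions $h_a:[0,1]^{\mathcal B}\to[0,1]$ for $a\in\mathcal C$, at most $k$ of them distinct, with $\mathbb E_Q(X_a-h_a(X_{\mathcal B}))^2\le13\varepsilon$ throughout the ball. Then $r_T(P,\varepsilon)=O(\sqrt{T\log(2k)})$.*

*Proof.* In each round, observe $\mathcal B$ and a uniformly random arm $I$ in addition to the played arm. The quantity
$$h_a(X_{\mathcal B})+N\,\mathbb 1\{I=a\}\big(X_a-h_a(X_{\mathcal B})\big)$$
is an unbiased estimate of the mean of $a$. Play the arm of $\mathcal C$ with the best average estimate.

After $t$ rounds, the expected largest error is at most $\sqrt{\log(2k)/(2t)}+\sqrt{13N^2\varepsilon/t}$. The first term comes from Hoeffding's maximal inequality, and the second from summing the variances over the arms. The regret in round $t+1$ is at most twice this amount. Summing over $t$ completes the proof. ∎

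Take the uniform law on an even number of equally spaced points from $0$ to $1$. Its *$\delta$-biased version* multiplies the probabilities by $1+\delta$ on the upper half and by $1-\delta$ on the lower half. For $\delta\le1/2$, this raises the mean by at least $\delta/4$, and the KL divergence from the uniform law to the biased one is at most $\delta^2$. The next lemma is the usual argument of [2, 12].

**Lemma A.2.** *Let $N\ge4$ and $T\ge N/M$. Consider independent arms with mean $1/2$, of which $N'\ge N/2$ have such a uniform law. Bias one of these $N'$ arms, $a^\star$, chosen uniformly at random, by $\delta=\sqrt{N'/(8MT)}$. Then every algorithm has*
$$\mathbb E\sum_t\big(X_{a^\star}(t)-X_{A_t}(t)\big)\ge\sqrt{NT/M}/64.$$

*Proof.* There are $MT$ observations in total. By the chain rule and Pinsker's inequality, the total variation between the unbiased and biased histories, averaged over $a^\star$, is at most $\sqrt{\delta^2MT/(2N')}=1/4$. So $a^\star$ is played in an expected fraction at most $1/N'+1/4\le3/4$ of the rounds. The expected loss is therefore at least $\delta T/16$. ∎

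**Proof of i).** We use a branching construction in the spirit of [9]. Identify the arms with $\{0,1\}^m$, fix an arm $a^\star$, and put $\delta=\frac18\sqrt{m/T}$. Under the law $P^{(j)}$, a random bit $\zeta$ equals $a^\star_j$ with probability $1/2+\delta$. Arm $a$ earns $1$ if it agrees with $a^\star$ on the first $j-1$ bits and $a_j=\zeta$, and it earns $0$ otherwise. Let $\mathcal P=\mathrm{conv}\{P^{(1)},\dots,P^{(m)}\}$. The adversary uses $P^{(j)}$ in the $j$-th of $m$ equal phases.

Draw $a^\star$ uniformly and condition on its first $j-1$ bits. Up to the end of phase $j$, the two values of $a^\star_j$ give reward sequences with KL divergence at most $\frac Tm\cdot\frac{4\delta^2}{1/4-\delta^2}\le\frac12$. So in each round of phase $j$, the played arm has the wrong $j$-th bit with probability at least $1/4$, and it then loses at least $2\delta$. The arm $a^\star$ is optimal in every round. Hence $R(T)\ge\delta T/2=\sqrt{mT}/16$ for some $a^\star$.

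To bound the informed regret, let $P=\sum_j\alpha_jP^{(j)}$, and let $j_0$ be the least $j\ge1$ with $\sum_{l>j}\alpha_l\le10\varepsilon$. There are three kinds of arms.

- An arm that differs from $a^\star$ before bit $j_0$ has gap greater than $5\varepsilon$. Means move by at most $2\varepsilon$ within the ball, so it is never optimal there.
- The arms that first differ from $a^\star$ at bit $j_0$ all have the same reward under $P$. Let $b$ be one of them.
- Every remaining arm has the same reward as $a^\star$ with $P$-probability at least $1-10\varepsilon$.

Within the ball, each arm of the last two kinds is thus within mean square $4\varepsilon^2+11\varepsilon\le13\varepsilon$ of $b$ or of $a^\star$, respectively. Lemma A.1 with $\mathcal B=\{a^\star,b\}$ and $k=2$ gives $r_T(P,\varepsilon)=O(\sqrt T)$.

**Proof of ii).** Let $\ell=\lfloor1/(3\varepsilon)\rfloor$ and $T=\lfloor\ell^{(M-2)/4}\rfloor$. Then $T=(N/\varepsilon)^{\Theta(M)}$ and $T\ge N/M$. Let a set $\mathcal B$ of $M-2$ arms have independent rewards, uniform on $\ell$ equally spaced points from $0$ to $1$. Every other arm has reward $h_a(X_{\mathcal B})\in\{0,1\}$ for some table $h_a$.

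Extend each table by rounding its argument to the nearest of these points. Their spacing exceeds $3\varepsilon$, so $\mathbb E_Q(X_a-h_a(X_{\mathcal B}))^2\le\varepsilon^2+\varepsilon$ throughout the ball. For $a\in\mathcal B$, let $h_a$ be the coordinate itself. Lemma A.1 gives $r_T(P,\varepsilon)=O(\sqrt{T\log N})$ for every choice of tables.

Now fill the tables with independent fair bits, except that the bits of a uniformly random $a^\star\notin\mathcal B$ are biased as in Lemma A.2. The resulting reward sequence can be coupled with that of Lemma A.2 so that they coincide unless a value of $X_{\mathcal B}$ repeats. A repetition has probability at most $T^2/(2\ell^{M-2})$, which changes the expectation in that lemma by at most $1$. Some choice of tables therefore has $R_P(T)\ge\sqrt{NT/M}/64-1$.

**Proof of iii).** Let $\mathcal P_a$ consist of all laws on vectors that agree, outside coordinate $a$, with a codeword of Section 5.3. A learner who knows $a$ and plays another arm can observe $M$ arms different from $a$, and so recover every reward except that of $a$. This simulates an undirected feedback graph with independence number $2$. On undirected graphs with independence number $\alpha$, regret $O(\sqrt{\alpha T\log N})$ is attainable [1].

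For the lower bound, draw a codeword from $P^{\rm RS}$. With probability $\delta=\sqrt{N/(8MT)}$, replace its coordinate $a^\star$ by an independent uniform value from the upper half. This law belongs to $\mathcal P_{a^\star}$. Its marginals on sets of $M$ arms are exactly those of Lemma A.2 with $N'=N$, and the regret depends only on these marginals. This proves iii).

When $T\ge N/\varepsilon^2$, we have $\delta\le\varepsilon$, so these laws lie in $\mathrm{Ball}(P^{\rm RS},\varepsilon)$. This also proves the lower bound in Corollary 5.3. ∎
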